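# The Best-Tuned Gaussian One-Class SVM Misses the Bayes Risk by a Worst-Case Factor of Exactly 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart, Hush and Scovel proved that their support vector machine (SVM) for density level detection is consistent, and found in experiments that it beats a one-class SVM tuned for the same risk. We determine how large this advantage can be asymptotically, for the Gaussian kernel, the standard offset, and the uniform reference measure on a cube. For every density, some tuning brings the one-class SVM within a factor 4/3 of the Bayes risk. In every dimension and at every level, there is a piecewise constant density on which no tuning beats the factor $4/3-\varepsilon$, even with knowledge of the density and the sample. For the volume of the symmetric difference at level 1 the corresponding worst case is 1/2, which one of the two constant answers already guarantees.

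## 1 Introduction

In density level detection (DLD), an observation counts as anomalous if the density of the data is small there. Throughout, $\mu$ is the uniform distribution on $X=[0,1]^d$, the data $x_1,x_2,\dots$ are i.i.d. from $Q=h\mu$, and the target is $\{h>\rho\}$ for a given $\rho>0$. Steinwart, Hush and Scovel [1, 2] measure the quality of $f:X\to\mathbb R$ by

$$\mathcal S_P(f):=\mu(\{f>0\}\triangle\{h>\rho\})\qquad\text{and}\qquad \mathcal R_P(f):=\frac{Q(f\le0)+\rho\,\mu(f>0)}{1+\rho}.$$

The second quantity is a classification risk, with Bayes risk $\mathcal R_P=(1+\rho)^{-1}\int\min(h,\rho)\,d\mu$. Their DLD-SVM is trained against artificial points from $\mu$, and its risk tends to $\mathcal R_P$ for every $h$ [1, Thm. 3.1].

Their experiments compare it with the one-class SVM [3], which needs no artificial training points. For $\nu\in(0,1]$ and the reproducing kernel Hilbert space $H$ of $k(x,x')=\exp(-\sigma^2\|x-x'\|^2)$, this method returns $f-\tau$, where $(f,\tau)\in H\times\mathbb R$ minimizes

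$$\frac12\|f\|_H^2+\frac1{\nu n}\sum_{i=1}^n(\tau-f(x_i))_+-\tau .\tag{1}$$

In [1, Sec. 4] both $\nu$ and $\sigma$ are selected by minimizing an estimate of $\mathcal R_P(\cdot)$, and the one-class SVM still loses. Does the consistency theorem extend to this tuned competitor? If not, how much can it lose?

Let $\mathcal F_n$ be the set of all functions $f-\tau$ obtained from (1), for all $\nu$, all $\sigma$ and all minimizers. We show that for every $h$ and $\rho$, almost surely,

$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F_n}\mathcal R_P(f)\le\tfrac43\,\mathcal R_P\qquad\text{and}\qquad\limsup_{n\to\infty}\ \inf_{f\in\mathcal F_n}\mathcal S_P(f)\le\tfrac12$$

(Theorem 3.4). Our main results are matching lower bounds in every dimension. The constant 4/3 is optimal for every $\rho$ (Theorem 5.2), and 1/2 is optimal for $\rho=1$ (Theorem 5.3). The infimum is taken after the sample is drawn, so the lower bounds cover every method of parameter selection.

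The closest earlier work is by Vert and Vert [4]. For suitably shrinking kernel widths they showed that the function computed by the one-class SVM converges to a truncated density. Thresholding it strictly *below* the offset gives consistent level set estimates, but this is a different algorithm from (1). Thomas, Feuillard and Gramfort [5] saw in simulations that the standard offset can perform poorly at every width, and proposed to recalibrate it. For fixed parameters, the rejected probability mass is related to $\nu$ in [3] and to the number of support vectors in [6]. None of these works bounds the risk over all parameters. In form, our result resembles the Cover–Hart bound for the nearest neighbor rule [7].

We use the following notation. We write $T_n=\{x_1,\dots,x_n\}$, $Q_n$ for the empirical measure, and $|E|$ for Lebesgue measure. A *box* is an axis-parallel box in $X$ of positive volume. *Eventually* means almost surely for all sufficiently large $n$. All constants may depend on $d$. The positive constants $c,C,C_1,C_2$ depend on nothing else, and $c,C$ may change from line to line.

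## 2 The one-class SVM is an energy minimization problem

We first replace $(\nu,\sigma)$ by more convenient parameters. Let $\varphi_r(x):=\pi^{-d/2}r^{-d}e^{-\|x\|^2/r^2}$. For a finite measure $m$ on $X$ put

$$\mathcal E_{t,r}(m):=\frac12\int\varphi_r*m\,dm-t\,m(X)=\frac12\|\varphi_{r/\sqrt2}*m\|_2^2-t\,m(X).$$

**Definition 2.1** Let $n\ge1$, $t,r>0$, and let $T\subset X$ be finite. We denote by $m$ the minimizer of $\mathcal E_{t,r}$ among the measures $\frac1n\sum_{x\in T}\alpha_x\delta_x$ with $\alpha_x\in[0,1]$, and we set

$$g:=t^{-1}\varphi_r*m-1,\qquad D:=\{x\in X:g(x)\le0\}.$$

Points with $\alpha_x>0$ are *support vectors*. Unless stated otherwise, $T=T_n$.

The Gaussian kernel is strictly positive definite, so $m$ is unique. It is characterized by

$$\alpha_x>0\ \Rightarrow\ g(x)\le0,\qquad\qquad \alpha_x<1\ \Rightarrow\ g(x)\ge0.\tag{2}$$

In particular $m\neq0$ if $T\ne\emptyset$. Adding the optimality inequalities for two values of $t$ shows that $m(X)$ is nondecreasing in $t$.

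**Proposition 2.2** *Up to positive factors, $\mathcal F_n$ consists exactly of the functions $g$ with $t,r>0$.*

**Proof:** The optimality conditions for (1) state that $f=\frac1{\nu n}\sum\alpha_xk(x,\cdot)$, where $\alpha_x\in[0,1]$, $\sum\alpha_x=\nu n$, and (2) holds for $f-\tau$. Some $\alpha_x$ is positive, so $\tau>0$. Hence $(f-\tau)/\tau=g$ for $r=1/\sigma$ and $t=\nu\tau\varphi_r(0)$. Conversely, given $(t,r)$, take $\nu=m(X)$ and define $\sigma,\tau$ by the same equations. ∎

**Lemma 2.3** *For all $T,n,t,r$ the following hold.*

*i) Every cube $I$ of side $r$ has $m(I)\le Ctr^d$.*

*ii) The function $g$ is entire, and $|g(x+iy)|\le Ce^{\|y\|^2/r^2}$. On $\mathbb R^d$ we have $g\ge-1$ and $\|\nabla g\|\le C/r$. Every point of $X\setminus D$ is within distance $Cr$ of a support vector.*

*iii) If $r\le1$ and $E$ is a box, then $\int_Eg\,d\mu\le C\sqrt r$.*

**Proof:** If $I$ contains a support vector $x$, then $t\ge\varphi_r*m(x)\ge cr^{-d}m(I)$. This proves i). Summing i) against the Gaussian and its gradient over a grid gives ii), since $|\varphi_r(x+iy)|=\varphi_r(x)e^{\|y\|^2/r^2}$.

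For iii), enlarge $E$ by $\sqrt r$ and by $2\sqrt r$ in each coordinate direction to get $E'$ and $E''$. By (2), the function $U:=\varphi_{r/\sqrt2}*(m|_{E'})$ satisfies $\|U\|_2^2\le t\,m(E')$. Also $\int_{E''}U\ge m(E')/(1+Cr)$. Cauchy–Schwarz gives
$$m(E')\le t(1+Cr)^2|E''|\le t(|E|+C\sqrt r).$$
By i), the mass outside $E'$ contributes at most $Ctr$ to $\varphi_r*m$ on $E$. Thus $\int_E\varphi_r*m\le t(|E|+C\sqrt r)$. ∎

Two probabilistic tools will recur. The first is *Poissonization*. A Poisson process $\Pi_n$ with intensity $nQ$ has exactly $n$ points with probability at least $1/(e\sqrt n)$, and is then distributed as $T_n$. So a property that fails for $\Pi_n$ with exponentially small probability holds eventually for $T_n$.

Second, let $\mathcal I_n$ be a deterministic family of $k_n$ disjoint cubes with union $U_n$. Cauchy–Schwarz and McDiarmid's inequality give, almost surely,

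$$\sum_{I\in\mathcal I_n}|Q_n(I)-Q(I)|\le\sqrt{k_nQ(U_n)/n}+o(1).\tag{3}$$

Part i) of the next result is a version of the limit found in [4]. Part ii) provides the uniformity in the parameters that we need later.

**Proposition 2.4** *i) Fix $t>0$ and a sequence $r_n\to0$ with $nr_n^d\to\infty$. Then almost surely $m\to\min(h,t)\mu$ weakly.*

*ii) Let $E$ be a finite union of boxes and $\varepsilon>0$. There are $r_*,N>0$, depending only on $E$ and $\varepsilon$, with the following property. If $h\ge a>0$ on $X$, then eventually*
$$\big|m(E)-t|E|\big|\le\varepsilon t\qquad\text{for all }t\le a\text{ and }r\le r_*\text{ with }anr^d\ge N.$$

**Proof:** We bound the energy from both sides. Suppose that $r_j\to0$ and that $M_j$ are measures on $X$ with $\mathcal E_{t,r_j}(M_j)$ bounded above. The functions $U_j=\varphi_{r_j/\sqrt2}*M_j$ satisfy $\|U_j\|_2\ge cM_j(X)$ once $r_j\le1$, so both quantities are bounded. Along a subsequence, $M_j$ and $U_j$ have a common weak limit $p\mu$, and

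$$\int(\tfrac12p^2-tp)\,d\mu\le\limsup_j\mathcal E_{t,r_j}(M_j).\tag{4}$$

Next, partition $X$ into cubes of side $s$. Let $\hat h$ be the histogram of $T_n$ and $\hat p:=\min(\hat h,t)$. Scaling $Q_n$ down on each cube gives an admissible measure with histogram $\hat p$. The function $\sup_{\|v\|_\infty\le2s}\varphi_r(\cdot+v)$ has integral at most $(1+3s/r)^d$. Young's inequality therefore yields

$$\mathcal E_{t,r}(m)\le\tfrac12(1+3s/r)^d\int\hat p^2d\mu-t\int\hat p\,d\mu.\tag{5}$$

For i), choose $s$ with $s/r_n\to0$ and $ns^d\to\infty$. By (3), $\hat h\to h$ in $L_1$, so the right side of (5) tends to $\int(\frac12h_t^2-th_t)\,d\mu$, where $h_t=\min(h,t)$. Every weak limit of $m\le Q_n$ has a density $p\le h$. Since $h_t$ is the unique pointwise minimizer of $\frac12p^2-tp$ on $[0,h]$, (4) forces $p=h_t$.

For ii), there is a $\beta>0$ such that $r\le\beta$ and $\mathcal E_{1,r}(M)\le-\frac12+\beta$ imply $|M(E)-|E||\le\varepsilon$. Indeed, by (4) a sequence of counterexamples with $\beta\to0$ would have $\mu$ as a weak limit point. For $t\le a$, (5) gives

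$$\mathcal E_{1,r}(m/t)\le\tfrac12(1+3s/r)^d-1+\int(1-\hat h/a)_+\,d\mu .$$

Choose $s$ with $K\le ans^d\le2K$, where $2K^{-1/2}\le\beta/2$. The last integral is at most $\sum_I|I|\,(1-Q_n(I)/Q(I))_+$, which has mean at most $K^{-1/2}$. By McDiarmid's inequality the integral is eventually at most $\beta/2$. Finally $(s/r)^d\le2K/N$, so we may take $r_*=\beta$ and $N$ large. ∎

## 3 The best tuning loses at most a factor 4/3

The risk depends on $D$ rather than on $m$. By (2) the two are closely linked wherever $g$ keeps its sign over many sample points. We now show that a single small hole among the support vectors prevents rapid sign changes in a large window around it.

We use three known facts about a nonzero real polynomial $p$ of degree at most $k$, where $k\ge1$ and $V=[-1,1]^d$.

- Bernstein's inequality, applied in each variable, gives $|p(z)|\le(2\|z\|+1)^{dk}\sup_V|p|$ for $z\in\mathbb C^d$.
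- If $S\subset V$ and $|S|>0$, then $\sup_V|p|\le(4d|V|/|S|)^k\sup_S|p|$ [8].
- The points of $V$ within distance $s$ of a real zero of $p$ have measure at most $Cks$ ([9], [10, Thm. 1.1]).

Bounding zero sets through growth is familiar from the study of nodal sets [11]. The test function below is of the kind used in linear programming bounds for packings [12].

**Lemma 3.1** *For every $\varepsilon>0$ there is a $c_\varepsilon\in(0,1)$ with the following property. Let $L\ge1$, $\ell=r/L$, $w=rL$ and $W=x_0+[-w,w]^d$. Suppose that some open ball of radius $\ell$ with center in $x_0+[-3w,3w]^d$ contains no support vector. Then for all $x\in W$ outside a set of measure at most $\varepsilon|W|$, we have $|g|>c_\varepsilon^{L^2}$ on the closed ball of radius $c_\varepsilon\ell$ around $x$.*

**Proof:** Let $y$ be the center of the empty ball and $M(S):=m(y+rS)/(tr^d)$. For $\xi\in\mathbb R^d$, expanding the square in the Gaussian gives

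$$\int e^{2i\xi\cdot x}\varphi_1(x)\,(dM(x)-dx)=e^{-\|\xi\|^2}g(y+ir\xi).\tag{6}$$

Fix a real Schwartz function $\chi\ne0$ with compactly supported Fourier transform. Put $\psi(x):=(1-\|x\|^2)\chi(Kx)^2$, with $K$ fixed so large that $\int\psi>0$. Then $\psi$ also has compactly supported Fourier transform.

We have $\psi(Lx)\le0$ on the support of $M$. Moreover, $\psi(Lx)(\varphi_1(x)-\pi^{-d/2}e^{-1/L^2})\ge0$ for all $x$. Hence
$$\int\psi(Lx)\varphi_1(x)\,(dx-dM(x))\ge cL^{-d}.$$
By Fourier inversion and (6), $|g(y+iw\xi)|\ge cL^{-d}$ for some $\|\xi\|\le C$. So $F(z):=g(x_0+wz)$ satisfies
$$|F(z)|\le Ce^{L^2\|z\|^2}\ \text{ on }\mathbb C^d,\qquad |F(z_0)|\ge cL^{-d}\ \text{ for some }\|z_0\|\le C_1 .$$
We may assume $C_1\ge\sqrt d+1$.

Let $u\ge2C_1$, and let $p$ be the Taylor polynomial of $F$ of degree $k=\lceil u^2L^2\rceil$. Cauchy's estimates on complex lines through $0$, at radius $u$, give
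$$|F-p|\le\eta:=(C_2/u)^k\qquad\text{on }\{\|z\|\le C_1\}.$$
If $u$ is large, independently of $L$, then $4\eta<cL^{-d}$ and so $|p(z_0)|\ge\frac34cL^{-d}>2\eta$. Put $S:=V\cap\{|p|\le2\eta\}$. If $|S|>0$, the first two facts give $\frac34cL^{-d}\le2\eta(C/|S|)^k$. Since $k\ge L^2$, we obtain $|S|\le C/u$.

Let $s=u^{-3}L^{-2}$. Suppose that $x\in V\setminus S$ is within distance $s$ of a real point where $|F|\le\eta$. Then $x$ is within distance $s$ of a zero of the nonzero polynomial $p^2-4\eta^2$. By the third fact such $x$ have measure at most $Cks\le C/u$. Now fix $u$ large in terms of $\varepsilon$, and note that $ws=\ell/u^3$ and $\eta\ge(C_2/u)^{2u^2L^2}$. ∎

Let $Z(s)$ denote the set of points of $X$ within distance $s$ of $X\cap\{g=0\}$.

**Corollary 3.2** *Let $\varepsilon,\Gamma>0$. There are $\kappa=\kappa(\varepsilon)>0$ and $\eta=\eta(\varepsilon,\Gamma)>0$ such that for all nonempty $T$ and all $n,t,r$:*

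*i) $|Z(\kappa\min(r^2,1))|\le\varepsilon$.*

*ii) If $r\le\eta$ and a box $E$ contains at most $\Gamma r^{-d}$ support vectors, then $|E\cap\{|g|\le\eta\}|\le\varepsilon$.*

**Proof:** i) For $r\le2\sqrt d$, apply Lemma 3.1 with $x_0=0$ and $w=\max(1,r)$. Then $\ell=\min(r^2,r)$, the ball around $(3w,0,\dots,0)$ misses $X$, and $W\supset X$ has volume at most $C$. For $r>2\sqrt d$, the function $g$ is strictly concave on $X$. Its zeros in $X$ then lie on the boundary of the convex set $X\cap\{g\ge0\}$, so $|Z(s)|\le Cs$.

ii) Take an integer $L$ with $\Gamma(2/L)^d\le\varepsilon/3$, and tile space by cubes of side $2w=2rL$. The tiles inside $E$ cover all of $E$ except measure $CLr$. Each tile splits into subcubes of side $2\ell$. A tile that violates the hypothesis of Lemma 3.1 has a support vector inside each subcube, so such tiles in $E$ have total volume at most $\Gamma r^{-d}(2\ell)^d\le\varepsilon/3$. Apply the lemma with $\varepsilon/3$ to the other tiles, and take $\eta$ small. ∎

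A random sample has holes much larger than its typical spacing. This lets us compare $m$ with $Q|_D$ for all sufficiently wide kernels at once.

**Proposition 3.3** *Let $E$ be a finite union of boxes and $\varepsilon>0$. In each of the following cases there is an $N$ such that eventually*
$$|Q(D\cap E)-m(E)|\le\varepsilon a\qquad\text{for all }t,r\text{ with }anr^d\ge N.$$

*i) $a>0$ and $h\le a$ on $E$. Here $N$ depends only on $E$ and $\varepsilon$.*

*ii) $a=1$ and $h$ is arbitrary. Here $N$ may also depend on $h$.*

**Proof:** It suffices to treat one box $E$. In both cases $Q(E)\le a$, and there is a $\delta>0$ such that $Q(S)\le\varepsilon a/2$ for all $S\subset E$ with $|S|\le\delta$. In case i) we take $\delta=\varepsilon/2$. The constants below depend only on $\varepsilon$ and $\delta$.

Put $u=(an)^{-1/d}$ and $s=Ku$, where $K^{-d/2}\le\varepsilon/4$. Consider the grid cubes $I\subset E$ of side $s$. The rest of $E$ has mass $o(1)$ under $Q$ and $Q_n$. If $g$ has no zero on $I$, then by (2) either $I\subset D$ and $m(I)=Q_n(I)$, or $I\cap D=\emptyset$ and $m(I)=0$. The other cubes lie in $Z(\sqrt d s)$. Hence (3) gives, uniformly in $t$ and $r$,
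$$|Q(D\cap E)-m(E)|\le Q(E\cap Z(\sqrt ds))+\varepsilon a/4+o(1).$$
It remains to show that $|E\cap Z(\sqrt ds)|\le\delta$.

Let $w_0=\delta/(12d)$. Choose $\ell=K'u$, where $\min(c_{\delta/3},\kappa(\delta)w_0)K'\ge\sqrt dK$. We claim that for some $K''\ge K'$, eventually, all points of $E$ outside a set $E_0$ of measure at most $\delta/3$ lie within sup-distance $K''u$ of the center of an open ball of radius $\ell$ that misses $T_n$.

To see this, take the grid cubes $I\subset E$ of side $2j\ell$, and split each into $j^d$ subcubes. The cubes with $Q(I)>9a|I|/\delta$ have total volume at most $\delta/9$. In each remaining cube, at least half of the subcubes have $nQ$-mass at most $\Lambda:=18(2K')^d/\delta$. So $\Pi_n$ meets all of its subcubes with probability at most $(1-e^{-\Lambda})^{j^d/2}$, which is at most $\delta/9$ for a fixed large $j$. These events are independent for different cubes. Hoeffding's inequality and Poissonization prove the claim with $K''=2jK'$.

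Put $N=(K'')^d$ and let $anr^d\ge N$. Then $w:=r^2/\ell\ge r\ge K''u\ge\ell$. If $w>w_0$, then $\kappa(\delta)\min(r^2,1)\ge\sqrt ds$ for large $n$, and Corollary 3.2 i) applies. If $w\le w_0$, the grid cubes of side $2w$ inside $E$ cover all of $E$ except measure $\delta/3$. Each of them either lies in $E_0$ or satisfies the hypothesis of Lemma 3.1. As $c_{\delta/3}\ell\ge\sqrt ds$, we again get $|E\cap Z(\sqrt ds)|\le\delta$. ∎

We can now prove the upper bounds. The proof draws $t$ at random, as is done for rent-or-buy problems [13].

**Theorem 3.4** *For every density $h$ on $X$ and every $\rho>0$, almost surely*
$$\limsup_{n\to\infty}\inf_{f\in\mathcal F_n}\mathcal R_P(f)\le\tfrac43\mathcal R_P\qquad\text{and}\qquad\limsup_{n\to\infty}\inf_{f\in\mathcal F_n}\mathcal S_P(f)\le\tfrac12 .$$

**Proof:** Fix $t>0$ and let $r=n^{-1/(2d)}$. By Propositions 2.4 i) and 3.3 ii), almost surely $Q(D\cap E)\to\int_E\min(h,t)\,d\mu$ for all boxes $E$ with rational corners. Every weak-* limit point $\phi$ of $1_{X\setminus D}$ in $L_\infty(\mu)$ thus satisfies $h(1-\phi)=\min(h,t)$. Moreover, $t1_{X\setminus D}\le\varphi_r*m$ gives $t\phi\le\min(h,t)$, so $\phi=0$ on $\{h=0\}$. Hence $1_{X\setminus D}\to(1-t/h)_+$ in the weak-* sense.

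In particular $\mathcal S_P(g)$ converges. Its limit tends to $\mu(h>\rho)$ as $t\to\infty$, and to $\mu(0<h\le\rho)$ as $t\to0$. One of these is at most 1/2.

For the risk we obtain
$$(1+\rho)\mathcal R_P(g)\to\Phi(t):=\int\big[\min(h,t)+\rho(1-t/h)_+\big]d\mu .$$
Let $t=\rho v$, where $v$ has the probability density $\frac23(1-v)^{-3}$ on $(0,\frac12)$. Then $G(y):=\mathbb E\min(y,v)$ equals $\frac{y(3-4y)}{3(1-y)}$ for $y\le\frac12$, and $\frac13$ for $y\ge\frac12$. Where $h=0$ the integrand of $\Phi$ vanishes. Where $h=\rho y>0$ its mean is $\rho$ times
$$G(y)+1-\frac{G(y)}y=\begin{cases}\frac43y&\text{if }y\le\frac12,\\[2pt] \frac43-\frac1{3y}=\frac43y-\frac{(2y-1)^2}{3y}&\text{if }y\ge\frac12.\end{cases}$$
This is at most $\frac43\min(y,1)$. So some $t$ has $\Phi(t)\le\frac43\int\min(h,\rho)\,d\mu$. ∎

**Remark 3.5** The factor 4/3 is attained without knowing $h$. Take $r=n^{-1/(2d)}$ and $k=\lceil\log_2n\rceil$. Select $t\in\{j\rho2^{-k}:1\le j\le2^k\}$ by validation on $n$ fresh points from each of $Q$ and $\mu$. By Hoeffding's inequality and the continuity of $\Phi$, the selected function satisfies the same risk bound.

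## 4 Kernels as narrow as the sample spacing

A lower bound must also cover widths for which $nr^d$ stays bounded, where Proposition 3.3 is not accurate enough. We begin by reducing this range to polynomially many parameters.

**Lemma 4.1** *Fix $N\ge1$ and consider the pairs $(t,r)$ with $1/N\le nr^d\le N$. There are deterministic sets $\Theta_n$ of polynomially many such pairs, and numbers $\varepsilon_n\to0$, with the following property. For every $n$-point set $T$ and every such pair, some pair in $\Theta_n$ produces a set $D'$ with $|D\triangle D'|\le\varepsilon_n$.*

**Proof:** Put $k_r(x,x')=e^{-\|x-x'\|^2/r^2}$, $\beta=\varphi_r(0)/(nt)$ and $v=\beta\alpha$. Then $g=\sum v_xk_r(x,\cdot)-1$, and by (2) the vector $v$ minimizes
$$\Psi_r(v):=\frac12\sum_{x,x'}v_xv_{x'}k_r(x,x')-\sum_xv_x$$
over $[0,\beta]^T$. If $\beta\le1/n$, then $D=X$. If $\beta=1$, then $g\ge0$ on $T$, because $v_x=1$ also implies $g(x)\ge0$. The same $v$ is then optimal for all $\beta\ge1$. So we may assume $\beta\in[1/n,1]$.

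Round $\log\beta$ and $\log r$ down to grids of mesh $n^{-4}$ in their ranges. This gives $(\beta',r')$, with solution $v'$. We have $|k_r-k_{r'}|\le n^{-4}$, and hence $|\Psi_r-\Psi_{r'}|\le n^{-2}/2$ on $[0,1]^T$. As $(\beta'/\beta)v$ is feasible for $\beta'$,
$$\Psi_r(v')\le\Psi_r((\beta'/\beta)v)+n^{-2}\le\Psi_r(v)+2n^{-2}.$$
As $v'$ is feasible for $\beta$, the optimality of $v$ gives $\frac12\|\sum(v'_x-v_x)k_r(x,\cdot)\|_H^2\le2n^{-2}$. Therefore $\|g-g'\|_\infty\le3/n$, and $D\triangle D'\subset\{|g|\le3/n\}$. Apply Corollary 3.2 ii) with $E=X$ and $\Gamma=N$. ∎

The next lemma is a local form of the link between support vectors and risk studied in [6]. Its proof uses the change-of-intensity identity for Poisson stopping sets [14].

**Lemma 4.2** *Let $E\subset X$ be measurable and $\varepsilon\in(0,1)$. Eventually, all pairs in $\Theta_n$ satisfy $Q(D\cap E)\ge Q_n(D\cap E)-\varepsilon$.*

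**Proof:** Fix $n,t,r$, and write $D_T$ for the set produced by a finite set $T$. Adding or deleting points where $g>0$ preserves (2). So a subset $S\subset T$ equals $T\cap D_T$ if and only if $S\subset D_S$ and $(T\setminus S)\cap D_S=\emptyset$. In that case $D_S=D_T$. For a Poisson process $\Pi$ with finite nonatomic intensity $\Lambda$ and for $F\ge0$, the Mecke formula [15] therefore gives
$$\mathbb E\,F(\Pi\cap D_\Pi)=\sum_{k\ge0}\frac1{k!}\int F(S)\,1\{S\subset D_S\}\,e^{-\Lambda(D_S)}\,\Lambda^k(dS).$$
Take $\Lambda=nQ$, $\lambda=\varepsilon/2$ and
$$F(S)=\exp\big(\lambda\,\#(S\cap E)-(e^\lambda-1)\,nQ(D_S\cap E)\big).$$
The right side of the formula is then the same as for the function $1$ and the intensity $e^{\lambda1_E}nQ$. Hence it equals 1. If $\#(S\cap E)>nQ(D_S\cap E)+\varepsilon n$, then $F(S)\ge e^{\varepsilon^2n/4}$, because $e^\lambda-1\le\lambda+\lambda^2$. Markov's inequality, a union bound and Poissonization finish the proof. ∎

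To use this lemma we need to know that a dense region which is mostly accepted contains many support vectors.

**Lemma 4.3** *For every box $E$ and every $\Gamma>0$ there is a $\gamma>0$ with the following property. If $h\ge1$ on $E$, then eventually, for all $t>0$ and $r\le\gamma$ with $|D\cap E|\le|E|/2$, the number $k$ of support vectors in $E$ is at least $\min(\Gamma r^{-d},\gamma n)$.*

**Proof:** Suppose $k\le\Gamma r^{-d}$. By Corollary 3.2 ii) there is a $\beta>0$, depending only on $E$ and $\Gamma$, such that $\int_E|g|\,d\mu\ge4\beta$ for small $r$. Lemma 2.3 iii) then gives $\int_E(-g)_+\,d\mu\ge\beta$ for small $r$.

Let $s=Kn^{-1/d}$ with $e^{-K^d}\le\beta/6$. By Hoeffding's inequality and Poissonization, the grid cubes of side $s$ inside $E$ that meet $T_n$ eventually cover all of $E$ except measure $\beta/3$. If such a cube contains no support vector, then $g\ge-Cs/r$ on it, by (2) and Lemma 2.3 ii). Since $g\ge-1$ everywhere,
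$$\beta\le\beta/3+ks^d+Cs/r .$$
If $ks^d\ge\beta/3$, then $k\ge\beta n/(3K^d)$. Otherwise $r\le3Cs/\beta$. Lemma 2.3 ii) gives $|E|/2\le|E\setminus D|\le Ckr^d+Cr$. So for small $r$ we have $k\ge c|E|r^{-d}\ge c|E|(\beta/K)^dn$. ∎

Finally, changing a small part of the sample has little effect on a narrow kernel.

**Lemma 4.4** *If $g$ and $g'$ come from sets $T$ and $T'$ with the same $n,t,r$, then $\|g-g'\|_2^2\le Cr^d\,\#(T\triangle T')$.*

**Proof:** Put $\Delta=m-m'$. By Young's inequality,
$$\|g-g'\|_2^2\le t^{-2}\|\varphi_{r/\sqrt2}*\Delta\|_2^2=t^{-1}\int(g-g')\,d\Delta .$$
By (2), each point of $T\cap T'$ makes a nonpositive contribution to the last integral. By Lemma 2.3, every other point contributes at most $Ctr^d$. ∎

## 5 Examples that defeat every tuning

We construct a density that is low on a set $A$ and high on a set $B$, such that the one-class SVM cannot reject probability mass in $A$ without rejecting almost as much in $B$. The two sets are interleaved at many widely separated scales. Any given kernel width can exploit at most one of these scales.

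**Proposition 5.1** *Let $J\ge2$ be an integer and $\varepsilon=1/J$. There are a partition of $X$ into finite unions of boxes $A$ and $B$, each of volume 1/2, and a number $\theta\in(0,\frac12)$ with the following property. If $a\in(0,\theta]\cup[1-\theta,1)$ and $h=h_a:=a1_A+(2-a)1_B$, then eventually*
$$Q(D\cap A)\le Q(D\cap B)+7\varepsilon a\qquad\text{for all }t,r>0.\tag{7}$$

**Proof:** *Construction.* We ignore the boundaries of boxes, which are null sets. For $j=1,\dots,J$, let $X_j$ consist of the points whose first coordinate is at distance between $\frac{j-1}{2J}$ and $\frac j{2J}$ from $\frac12$. It is a union of two slabs. Cut each slab into $2k_j$ parallel stripes of equal width. Assign them from left to right alternately to $A$ and $B$, starting with $A$. Reflecting the first coordinate about $\frac12$ exchanges $A$ and $B$. We write $A_j=A\cap X_j$ and $A_{\le j}=A_1\cup\dots\cup A_j$, and use $A_{<j}$, $A_{>j}$ and the same symbols for $B$ accordingly.

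Start with $k_1=1$ and $r_0=\infty$. Given $k_1,\dots,k_j$, choose $r_j<r_{j-1}$ that can serve as $r_*$ in Proposition 2.4 ii) for each of $A_{\le j}$, $B_{\le j}$ and $X$. Then choose $k_{j+1}\ge k_j$ so that the stripes of $X_{j+1}$ have width at most $\kappa(\varepsilon)\min(r_j^2,1)$. Put $r_{J+1}=0$.

Let $N_0$ be the largest of the thresholds $N$ in these applications of Proposition 2.4 ii), and in Proposition 3.3 i) for the sets $A_{\le j}$. Neither the sets nor $N_0$ depend on $a$.

*Step 1: reduction.* Since $a\le2-a$, for $A'\subset A$ and $B'\subset B$ we have
$$|D\cap A'|\le|D\cap B'|+\delta\quad\Longrightarrow\quad Q(D\cap A')\le Q(D\cap B')+\delta a.\tag{8}$$
Given $a$, choose $N\ge\max(1,N_0/a)$ large enough for two purposes. First, $nr^d\le1/N$ should imply $|X\setminus D|\le\varepsilon$. This is possible by Lemma 2.3 ii), and then (8) gives (7) for these $r$. Second, Proposition 3.3 ii) should give, eventually and for all pairs with $nr^d\ge N$,
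$$m(B_{\le j})\le Q(D\cap B_{\le j})+\varepsilon a,\qquad j=1,\dots,J.\tag{9}$$
Take $\Theta_n$ from Lemma 4.1 for this $N$. Since $m\le Q_n|_D$, Lemma 4.2 shows that (9) eventually holds on $\Theta_n$ too. By Lemma 4.1 it now suffices to prove (7), with 6 in place of 7, for pairs with $nr^d\ge N$ and for pairs in $\Theta_n$. We consider only these from now on.

*Step 2: pairs with $anr^d\ge N_0$.* Choose $j\in\{1,\dots,J+1\}$ with $r_j<r\le r_{j-1}$.

Suppose first that $j\ge2$ and $t>a$. Proposition 2.4 ii) at $t=a$ and the monotonicity of $m(X)$ give $m(X)\ge a-\varepsilon a$. Eventually $m(A)\le Q_n(A)\le a/2+\varepsilon a$. By (9),
$$Q(D\cap B)\ge a/2-3\varepsilon a=Q(A)-3\varepsilon a,$$
which suffices.

In the remaining cases we split $X$ into coarse stripes, one exceptional part, and fine stripes. For the coarse stripes there is nothing to prove if $j=1$. If $j\ge2$, then $t\le a$, and Proposition 3.3 i), Proposition 2.4 ii) and (9) give
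$$Q(D\cap A_{<j})\le m(A_{<j})+\varepsilon a\le m(B_{<j})+3\varepsilon a\le Q(D\cap B_{<j})+4\varepsilon a .$$
The exceptional part, present if $j\le J$, has $Q(A_j)=\varepsilon a/2$.

For the fine stripes, translate each stripe of $A_{>j}$ onto its right neighbor in $B_{>j}$. A point of $D$ whose translate is not in $D$ lies in $Z(\kappa(\varepsilon)\min(r^2,1))$, because $r>r_j$. Corollary 3.2 i) and (8) give $Q(D\cap A_{>j})\le Q(D\cap B_{>j})+\varepsilon a$. Adding the three estimates completes this step.

It remains to treat the pairs in $\Theta_n$ with $anr^d<N_0$. For these, $r\to0$ uniformly as $n\to\infty$. Only here do we need to restrict $a$.

*Step 3: $a$ close to 0.* Let $E$ be one stripe of $B$, and take $\gamma$ from Lemma 4.3 with $\Gamma=N_0$. We require $\theta\le\min(\gamma,|E|)$, and let $a\le\theta$. If $|D\cap E|>|E|/2$, then $Q(D\cap B)\ge a/2=Q(A)$. Otherwise $E$ contains at least $\min(N_0r^{-d},\gamma n)\ge an$ support vectors, all of which lie in $D$. Lemma 4.2 then gives $Q(D\cap B)\ge a-\varepsilon a\ge Q(A)$.

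*Step 4: $a$ close to 1.* Let $a\ge1-\theta$, so that $nr^d\le2N_0$. Take $\eta=\eta(\varepsilon,2N_0)$ from Corollary 3.2. If a sample $T'$ differs from $T_n$ in at most $2\theta n$ entries, then for large $n$, Corollary 3.2 ii) and Lemma 4.4 give
$$|D\triangle D'|\le\mu(|g|\le\eta)+\eta^{-2}\|g-g'\|_2^2\le\varepsilon+C\theta N_0/\eta^2\le2\varepsilon .$$
The last inequality is our final requirement on $\theta$, and it does not involve $a$.

Fix $(t,r)$, and let $\mathcal G\subset X^n$ be the set of samples of distinct points for which $|D\cap A|\le|D\cap B|$. By reflection symmetry $\mu^n(\mathcal G)\ge\frac12$. Apply McDiarmid's inequality to the Hamming distance from $\mathcal G$. It shows that, except with exponentially small probability, a sample from $\mu^n$ differs from some member of $\mathcal G$ in at most $\theta n$ entries.

We can couple $T_n$ to a sample from $\mu^n$ so that the entries disagree independently with probability $(1-a)/2\le\theta/2$. Hence $T_n$ is within Hamming distance $2\theta n$ of $\mathcal G$, except with a probability that is exponentially small uniformly in $(t,r)$. A union bound over $\Theta_n$ shows that eventually $|D\cap A|\le|D\cap B|+2\varepsilon$ for all remaining pairs. Now apply (8). ∎

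The two ranges of $a$ yield the two lower bounds.

**Theorem 5.2** *For all $d\ge1$, $\rho>0$ and $\delta>0$ there is a density $h$ on $X$, constant on each of finitely many boxes and never equal to $\rho$, such that $\mathcal R_P>0$ and almost surely*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_n}\mathcal R_P(f)\ge\big(\tfrac43-\delta\big)\mathcal R_P .$$

**Proof:** Apply Proposition 5.1 with $7\varepsilon\le\delta/2$, and take $a\le\min(\theta,\delta/2,\rho/2)$. Consider first $h_a$ at level $2a$. We have $\int\min(h_a,2a)\,d\mu=3a/2$. By (7) and $Q(D\cap A)\le a/2$, eventually all $(t,r)$ satisfy
$$\begin{aligned}Q(D)+2a|X\setminus D|&=2a-Q(D\cap A)+\Big(1-\frac{2a}{2-a}\Big)Q(D\cap B)\\&\ge2a-Q(D\cap A)+(1-2a)\big(Q(D\cap A)-7\varepsilon a\big)\\&\ge a(2-a-7\varepsilon)\ \ge\ \big(\tfrac43-\delta\big)\tfrac{3a}2 .\end{aligned}$$

To pass to level $\rho$, let $\lambda^d=2a/\rho\le1$. Put $h(x)=\lambda^{-d}h_a(x/\lambda)$ on $\lambda X$ and $h=0$ elsewhere. The possible values of $h$ are $0$, $\rho/2$ and $\rho(2-a)/(2a)>\rho$, and again $\int\min(h,\rho)\,d\mu=3a/2$. Scaling the sample and the kernel width by $\lambda$ only rescales the argument of each decision function. So the contribution of $\lambda X$ to $(1+\rho)\mathcal R_P(f)$ is the quantity bounded above. The contribution of $X\setminus\lambda X$ is nonnegative. ∎

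**Theorem 5.3** *Let $\rho=1$. For all $d\ge1$ and $\delta>0$ there is a density $h$ on $X$, constant on each of finitely many boxes and never equal to $1$, such that almost surely*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_n}\mathcal S_P(f)\ge\tfrac12-\delta .$$

**Proof:** Apply Proposition 5.1 with $7\varepsilon\le\delta/2$, and take $h=h_a$ with $0<1-a\le\min(\theta,\delta/2)$. Then $\{h>1\}=B$, and (7) gives
$$\mathcal S_P(g)=\tfrac12-|D\cap A|+|D\cap B|\ge\tfrac12-(1-a)-7\varepsilon\ge\tfrac12-\delta .\qquad∎$$

**Remark 5.4** In the terminology of [1], both examples have $\rho$-exponent $\infty$ and every geometric $\rho$-exponent below $1/d$. So these noise conditions do not restore consistency for the one-class SVM, whereas the DLD-SVM is consistent on both examples. For sufficiently small $\rho$ we may take $a=\rho/2$ in Theorem 5.2. The best one-class SVM then has almost the same limiting risk as a detector that never raises an alarm.

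Our lower bounds are worst-case and asymptotic, and do not predict the finite-sample curves in [1]. They also rely on the offset $\tau$ computed by (1). By [4], the loss disappears once the threshold is tuned as a third parameter.
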